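# From Multiple Sampling to Double Sampling: A Sharp √2 Barrier for Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Double sampling randomized smoothing (DSRS) tightens a robustness certificate by measuring the base classifier under one additional distribution. Its authors also proposed a framework with any number $M$ of measurements. We determine how much this generalization can gain. For every base classifier and every standard or generalized Gaussian smoothing distribution in dimension $d$, we merge the $M$ measurements into **one** additional distribution, using only the measured values. For $M$ up to order $d/\log^2 d$, merging costs at most a factor $\sqrt2$ in the $\ell_2$ radius. For $M$ up to $e^{c\sqrt d}$ and standard Gaussian noise of variance $\sigma^2$, it costs at most $2\sigma^2\log M$ in the squared radius. Both bounds allow an additive $O(\sigma)$ in the radius and an arbitrarily small fixed loss in the certified probability. Linear classifiers attain both constants, and at $M=e^{C\sqrt d}$ the gain from multiple sampling can be infinite. We also prove a converse to the $\Omega(\sqrt d)$ theorem of DSRS: such a radius *requires* a form of concentration, even with exponentially many additional distributions.

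## 1 Introduction

Very small input perturbations can change the prediction of a neural network (Szegedy et al., 2014), which has motivated defenses with provable guarantees. Among these, randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) needs only query access to the model. Its standard certificate uses a single number, the probability of the true class under the smoothing distribution. Such certificates face known barriers in high dimension (Yang et al., 2020; Blum et al., 2020; Kumar et al., 2020).

Li et al. (2022) introduced DSRS, which also uses the true-class probability under an additional distribution $\mathcal Q$. They gave two sufficient conditions for a large radius. If $\mathcal Q$ is supported exactly on the decision region, the certificate is tight. If the classifier makes no errors on a ball of constant Gaussian mass ("concentration"), generalized Gaussian smoothing with a truncated $\mathcal Q$ certifies radius $\Omega(\sqrt d)$. Their Appendix L extends the framework to arbitrarily many measurements and lists richer information as a direction for future work. This leaves two questions.

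***Q1:** How much more can many additional distributions certify than one?*

***Q2:** Is concentration necessary for a large radius, or can other additional information replace it?*

Q1 needs care, because one distribution is already tight for a certifier who knows the decision region. We therefore require the single distribution to be built from the $M$ measured ones. For a fixed perturbation, Lagrangian duality provides a linear combination of the $M$ densities that is as informative as all of them. However, this combination changes with the perturbation, and one certificate must cover a whole ball. We show that in high dimension the different combinations can be merged, and we find the exact price.

Our main *contributions* are as follows.

- We prove that multiple sampling improves on double sampling by at most a factor $\sqrt2$ for nearly linear $M$, and by $O(\sigma^2\log M)$ in the squared radius for $M\le e^{c\sqrt d}$ (Theorem 1).
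- We construct linear classifiers that attain both bounds under standard Gaussian smoothing, including the constants (Theorem 2).
- We show that $\log M=\Theta(\sqrt d)$ is the threshold at which merging fails for standard Gaussian smoothing (Theorem 3).
- We prove that concentration on a threshold set of the measured densities is necessary. Truncating to that set is optimal up to a constant factor, for radii up to order $\sqrt d$ (Theorem 4).

**Related Work.** Besides Li et al. (2022), the closest work is by Ettedgui et al. (2022). They show that certificates from many noise distributions approach the perfect certificate, with a construction of size exponential in $d$. Mohapatra et al. (2020) and Levine et al. (2020) use derivatives of the smoothed classifier, and the former show that all derivatives together determine it. Shu et al. (2024) improve the constant in the $\Omega(\sqrt d)$ radius, still assuming concentration. To our knowledge, no earlier work bounds the advantage of $M$ measurements over one, or shows that concentration is necessary. Our starting point is the known dual form of the certification problem (Chernoff & Scheffé, 1952; Zhang et al., 2020; Li et al., 2022). We also borrow barycentric spanners (Awerbuch & Kleinberg, 2008), log-optimal portfolios (Bell & Cover, 1988), and the second-moment method for Gaussian mixtures (Ingster & Suslina, 2003).

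## 2 Preliminaries and Background

Let $F_0$ be a base classifier on $\mathbb R^d$. We place the input at the origin, write $y_0$ for its label, and let $D=\{x:F_0(x)=y_0\}$ be the decision region, a Borel set. Norms are Euclidean, $\Phi$ is the standard normal CDF, $\mathrm{TV}$ is total variation distance, and $\ell_\pm=\max\{\pm\ell,0\}$.

The smoothing distribution is the generalized Gaussian $\mathcal P=\mathcal N^{\mathsf g}(k,\sigma)$, where $0\le k<d/2$ is an integer. Its density is
$$p(x)\propto\|x\|^{-2k}\exp\Big(-\frac{\|x\|^2}{2\sigma'^2}\Big),\qquad \sigma'^2=\frac{d}{d-2k}\,\sigma^2 .$$
The case $k=0$ is the standard Gaussian. Let $p_\delta(x)=p(x-\delta)$, with corresponding distribution $\mathcal P_\delta$. The smoothed classifier predicts $y_0$ at $\delta$ whenever $\mathcal P_\delta(D)>1/2$.

For $k=0$, the Neyman–Pearson lemma (see Cohen et al., 2019) states that every function $0\le g\le1$ satisfies
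$$\int gp\le\Phi(-a)\ \Longrightarrow\ \int gp_\delta\le\Phi(\|\delta\|/\sigma-a).\tag{1}$$

## 3 Multiple Sampling Overview

In the general framework of Li et al. (2022, Appendix L.2), the certifier knows $\int_Dp$ and $\int_Dq_1,\dots,\int_Dq_M$ for integrable functions $q_i$. These may be densities of additional distributions, or signed functions such as derivatives of $p$. We allow them to be chosen with full knowledge of $F_0$. Equivalently, the certifier knows $\int_D\ell$ for all $\ell$ in $V=\operatorname{span}(p,q_1,\dots,q_M)$. Repeating a measurement if necessary, we assume $M\ge2$.

**Definition 1 (Certified probability and radius).** For a perturbation $\delta$ and a level $\theta$, let
$$\mathsf C_\delta(V)=\inf\Big\{\int gp_\delta:\ 0\le g\le1,\ \int g\ell=\int_D\ell\ \text{ for all }\ell\in V\Big\},$$
$$r_\theta(V)=\sup\{r\ge0:\ \mathsf C_\delta(V)>\theta\ \text{ for all }\|\delta\|<r\}.$$
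We call the functions $g$ in the infimum *feasible*. For $V=\operatorname{span}(p,q)$ we write $\mathsf C_\delta(p,q)$ and $r_\theta(p,q)$.

Thus $r_{1/2}(p,q)$ is the radius certified by DSRS with additional density $q$.

**Definition 2 ($r_{\mathsf{MS}}$ and $r_{\mathsf{DS}}$).** Fix $\theta\in[1/2,1)$ and $\varepsilon\in(0,1/4)$. Let
$$r_{\mathsf{MS}}=r_\theta(V),\qquad r_{\mathsf{DS}}=\sup_{\ell\in V}\ \min\{r_{\theta-\varepsilon}(p,\ell),\ r_{\theta-\varepsilon}(p,\ell_+)\}.$$

The two terms are two ways of keeping only one measurement. The first keeps a linear combination of the measured values. The second runs ordinary DSRS with $\mathcal Q\propto\ell_+$. Because of the minimum, our upper bounds hold for both. In our examples $\ell_+\in V$ whenever $\ell\in V$, so they too apply to both. With $\theta=1/2+\varepsilon$, the radius $r_{\mathsf{DS}}$ is a certified robust radius in the usual sense.

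## 4 Theoretical Analysis of Multiple Sampling

Table 1 summarizes our answer to Q1.

*Table 1. The largest possible $r_{\mathsf{MS}}$ when $r_{\mathsf{DS}}\le r+O(\sigma)$, under standard Gaussian smoothing.*

| Number of measurements | Largest $r_{\mathsf{MS}}$ |
|---|---|
| $M\le cd/\log^2d$ | $\sqrt{r^2+\min\{r^2,\,2\sigma^2\log M\}}\pm O(\sigma)$ |
| $M\le e^{c\sqrt d}$ | at most $\sqrt{r^2+2\sigma^2\log M}+O(\sigma)$ |
| $M\ge e^{C\sqrt d}$ | infinite, already for some $r=O(\sigma d^{1/4})$ |

### Multiple sampling gains at most a factor $\sqrt2$.

**Theorem 1.** *There are $c,C>0$, depending only on $\varepsilon$, such that the following holds for all $d,k,\sigma,\theta$, every base classifier, and all $q_1,\dots,q_M$.*

*(a) If $\log M\le c\sqrt d$, then*
$$r_{\mathsf{MS}}\le\sqrt{r_{\mathsf{DS}}^2+2\kappa\sigma^2\log M}+C\sigma,$$
*where $\kappa=1$ for $k=0$, and $\kappa$ depends only on $\varepsilon$ otherwise.*

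*(b) If $M\log^2M\le cd$, then*
$$r_{\mathsf{MS}}\le\sqrt2\,r_{\mathsf{DS}}+C\sigma .$$

*Proof sketch.* The full proof is in Appendix C. Add to $\delta$ a random orthogonal step of length $t$. On average this barely changes $\mathcal P_\delta$, yet each particular step multiplies the density at its typical points by about $e^{t^2/2\sigma^2}$. A certificate at radius $\sqrt{\|\delta\|^2+t^2}$ therefore has this factor to spare at $\delta$.

We spend the factor on merging dual solutions. A barycentric spanner merges them at cost $M+1$, which gives (a). When $M$ is small, one well-chosen step behaves like the average step, and a log-optimal mixture merges the solutions for all $\|\delta\|\le\rho$ at cost about $e^{\rho^2/2\sigma^2}$. Taking $t\approx\rho$ gives (b). ∎

> **Remark.** The merged distribution is determined by the functions $q_i$ and the measured values, so no access to $D$ is needed. Replacing exact values by confidence intervals that contain them can only decrease $r_{\mathsf{MS}}$.

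### Linear classifiers attain both bounds.

**Theorem 2.** *Let $k=0$, $2\le M\le d$, and $r\ge0$. There are a multiclass linear classifier and $M$ additional distributions such that*
$$r_{\mathsf{DS}}\le r+C\sigma,\qquad r_{\mathsf{MS}}\ge\sqrt{r^2+\min\{r^2,\,2\sigma^2\log M\}}-C\sigma,$$
*where $C$ depends only on $\theta$.*

*Proof sketch.* The full proof is in Appendix D. The errors are split evenly among $M$ cells in orthogonal directions, and each additional distribution measures one cell. A perturbation can approach only a few cells, so multiple sampling discounts nearly all of the error. After merging, it is consistent with the measurement that half of the error lies in one cell. ∎

### Merging fails at $e^{\Theta(\sqrt d)}$ distributions.

**Theorem 3.** *Let $k=0$. There is $C$, depending only on $\theta$, such that for all large $d$ some classifier and some $M\le e^{C\sqrt d}$ additional distributions satisfy $r_{\mathsf{MS}}=\infty$ and $r_{\mathsf{DS}}\le C\sigma d^{1/4}$.*

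*Proof sketch.* The full proof is in Appendix D. We repeat the previous construction with nearly orthogonal directions, inside a ball. Multiple sampling certifies far enough that larger perturbations move the noise out of the ball, where there are no errors. ∎

### A large radius requires concentration.

We now answer Q2 for the smoothing distributions in the $\Omega(\sqrt d)$ theorem of Li et al. (2022). A *threshold set* is a set $\{\ell>0\}$ with $\ell\in V$.

**Theorem 4.** *There are $c,C>0$, depending only on $\varepsilon$, with the following property. Let $d/2-15\le k<d/2$ and $C\sigma\sqrt{\log M}\le r\le c\sigma\sqrt d$. If $r_{\mathsf{MS}}>r$, then some threshold set $H$ satisfies*
$$\mathcal P(H)>\theta-\varepsilon,\qquad \mathcal P(H\setminus D)\le e^{-cr^2/\sigma^2},\qquad r_{\theta-\varepsilon}(p,\,p\mathbf 1_H)\ge cr .$$

*Proof sketch.* The full proof is in Appendix E. The merged dual solution exceeds $e^{\Omega(r^2/\sigma^2)}p$ on a set of mass about $\theta$, while its integral over the errors in that set is at most $M+1$. ∎

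> **Remark.** (1) With $M=e^{o(d)}$, a radius $\Omega(\sigma\sqrt d)$ requires error $e^{-\Omega(d)}$ on a threshold set of constant mass. DSRS with $\mathcal P$ truncated to that set then also attains $\Omega(\sigma\sqrt d)$. For isotropic $q_i$ the set is a union of spherical shells. The assumption of Li et al. is the case of a ball with zero error.
>
> (2) For $\mathcal Q$ truncated to a ball with error rate $e^{-d^\alpha}$, $0<\alpha\le1/2$, Li et al. (2022, Appendix D) fit the growth law $d^{\alpha/1.18}$ to simulations. This law cannot persist in the above range of $k$. The nonempty threshold sets are the ball, its complement, and $\mathbb R^d$. If $\mathcal P(D)$ stays bounded away from $1$, each of them with mass above $0.4$ has error mass $\Omega(e^{-d^\alpha})$. Theorem 4 with $\theta=1/2$ and $\varepsilon=0.1$ then bounds the radius by $O(\sigma d^{\alpha/2})$.

## 5 The Merging Method

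This section states the tools for combining dual solutions. None of them uses the Gaussian form of $p$. The proofs are in Appendix A.

### 5.1 Certification by Witnesses

Define the *loss* of an integrable function $\ell$ by
$$e_\ell=\ell_-\mathbf 1_D+\ell_+\mathbf 1_{D^c},\qquad L(\ell)=\int e_\ell=\int\ell_+-\int_D\ell .$$
For $\ell\in V$, the loss is determined by the measurements.

**Lemma 1 (Duality).** $\displaystyle \mathsf C_\delta(V)=\sup_{\ell\in V}\Big[\int\min(\ell_+,p_\delta)-L(\ell)\Big].$

We call $\ell$ a *witness at* $\delta$ if the bracket exceeds $\theta$. Since $\int_{D^c}\ell_+\le L(\ell)$, a witness satisfies
$$L(\ell)<1,\qquad \int_D\min(\ell_+,p_\delta)>\theta.\tag{2}$$

Witnesses take both signs, so they may cancel when added. The next lemma charges all cancellation to their losses.

**Lemma 2 (Merging).** *Let $\ell=\sum_j\ell_j$ be a finite sum in $V$ with $\sum_jL(\ell_j)\le\eta$. Suppose $w\ge0$ satisfies $w\le\sum_j|\ell_j|$ on $D$ and $w\le\sum_j(\ell_j)_+$ on $D^c$. Then for every $\delta$, both $\mathsf C_\delta(p,\ell)$ and $\mathsf C_\delta(p,\ell_+)$ are at least $\int\min(w,p_\delta)-2\eta$.*

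### 5.2 Selecting and Weighting the Witnesses

**Lemma 3 (Spanner).** *If $r<r_\theta(V)$, there are witnesses $\ell_1,\dots,\ell_n$ with $n\le M+1$ such that $W=\mathbf 1_D\sum_j|\ell_j|$ satisfies $\int\min(W,p_\delta)>\theta$ for all $\|\delta\|\le r$.*

**Lemma 4 (Log-optimal mixture).** *Let $\mu_1,\dots,\mu_n\ge0$ be integrable, and let $\eta>0$. Some convex combination $\bar\mu=\sum_j\pi_j\mu_j$ satisfies $\int_{\{\bar\mu<\eta p\}}\mu_j\le2\eta$ for every $j$.*

The bound in Lemma 4 does not depend on $n$. This is why $M$ disappears from the conclusion of Theorem 1(b).

## 6 Conclusion

With fewer than about $d/\log^2d$ measurements, the general DSRS framework is within a factor $\sqrt2$ of double sampling with a merged distribution, and this factor is sharp. For the generalized Gaussians behind the $\Omega(\sqrt d)$ theorem, every certificate of radius well above $\sigma\sqrt{\log M}$ rests on a large set on which the base classifier almost never errs. Limitations are discussed in Appendix F.

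## A Proofs of the Merging Lemmas

*Proof of Lemma 1.* We have
$$\mathsf C_\delta(V)=\inf_{0\le g\le1}\ \sup_{\ell\in V}\Big[\int g(p_\delta-\ell)+\int_D\ell\Big].$$
The set of $g$ is convex and weak-$*$ compact in $L^\infty$, and the bracket is affine and continuous in each argument. By the minimax theorem (Sion, 1958) we may exchange the infimum and supremum. The infimum over $g$ equals $\int_D\ell-\int(\ell-p_\delta)_+$. Now substitute $(\ell-p_\delta)_+=\ell_+-\min(\ell_+,p_\delta)$. ∎

*Proof of Lemma 2.* Let $e=\sum_je_{\ell_j}$, so $\int e\le\eta$. We claim that pointwise
$$\min(\ell_+,p_\delta)-e_\ell\ \ge\ \min(w,p_\delta)-2e .$$
On $D$, the left side equals $\min(\ell,p_\delta)$, and $\ell=\sum_j|\ell_j|-2e\ge w-2e$. On $D^c$, the left side is at least $-\ell_+\ge-e$, and the right side is at most $w-2e\le-e$. Integrating and applying Lemma 1 gives the bound for $\mathsf C_\delta(p,\ell)$. Replacing $\ell$ by $\ell_+$ keeps the first term and does not increase the loss. ∎

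*Proof of Lemma 3.* Every point of the closed ball of radius $r$ has a witness. Translation is continuous in $L^1$, so each witness works on an open set. By compactness, a finite family $\Lambda$ of witnesses covers the ball.

Let $n=\dim\operatorname{span}\Lambda\le M+1$. Choose $\ell_1,\dots,\ell_n\in\Lambda$ to maximize the absolute determinant in a fixed basis of $\operatorname{span}\Lambda$. By Cramer's rule, every $\ell\in\Lambda$ equals $\sum_j\alpha_j\ell_j$ with all $|\alpha_j|\le1$. Hence $\ell_+\mathbf 1_D\le W$, and (2) finishes the proof. ∎

*Proof of Lemma 4.* Let $\pi$ maximize the continuous function $\int p\log(\eta+\bar\mu/p)$ on the simplex. The derivative toward the $j$th vertex is nonpositive. We may differentiate under the integral, because the difference quotients are dominated by $(\mu_j+\bar\mu)/\eta$. Thus
$$\int\mu_j\,\frac{p}{\eta p+\bar\mu}\ \le\ \int\bar\mu\,\frac{p}{\eta p+\bar\mu}\ \le\ 1 .$$
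On $\{\bar\mu<\eta p\}$ the fraction is at least $1/(2\eta)$. ∎

## B Properties of the Smoothing Distribution

From now on we rescale so that $\sigma=1$. In Appendices B, C and E, we set
$$\eta=\varepsilon/20,\qquad z=\sqrt{2\log(1/\eta)},$$
so that $\Phi(-z)\le\eta$, and all constants depend only on $\varepsilon$. We assume that $d$ exceeds such a constant. Since $M\ge2$, the hypotheses of Theorems 1 and 4 force this when $c$ is small.

If $\omega$ is uniform on the unit sphere of $\mathbb R^n$, comparing even moments with those of a Gaussian gives
$$\mathbb E e^{\lambda\omega_1}\le e^{\lambda^2/2n},\qquad\text{hence}\qquad\Pr[\omega_1\ge a]\le e^{-na^2/2}\quad(a\ge0).\tag{3}$$

**Lemma B.1.** *$\mathcal P$ is the law of $SZ$, where $Z\sim\mathcal N(0,I_d)$ and $S>0$ is independent of $Z$. There are constants $0<s_-\le1\le s_+$ with $\Pr[S\notin[s_-,s_+]]\le\eta$. Let $\mathcal P^\circ$ be the law of $SZ$ given $S\in[s_-,s_+]$, so that $\mathrm{TV}(\mathcal P,\mathcal P^\circ)\le\eta$ and $\mathcal P^\circ\le2\mathcal P$. Then:*

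1. $\mathrm{TV}(\mathcal P^\circ_\delta,\mathcal P^\circ_{\delta'})\le\|\delta-\delta'\|/s_-$.
2. $\int g\,d\mathcal P^\circ_{\delta'}\le e^{\|\delta-\delta'\|^2/2s_-^2}\big(\int g\,d\mathcal P^\circ_\delta\big)^{1/2}$ *for* $0\le g\le1$.
3. *If $U$ is uniform on the unit sphere of a hyperplane through the origin, then* $\mathrm{TV}(\mathcal P^\circ_\delta,\mathbb E_U\mathcal P^\circ_{\delta+tU})\le t^2/(2s_-^2\sqrt{d-1})$.

*Proof.* Let $m=d/2-k\ge1/2$. For $X\sim\mathcal P$, the variable $m\|X\|^2/d$ has law $\Gamma(m,1)$. Put $S^2=\frac d{2m}B$ with $B\sim\mathrm{Beta}(m,k)$, or $B=1$ if $k=0$. Since $B\|Z\|^2/2\sim\Gamma(m,1)$, the rotation-invariant vectors $SZ$ and $X$ have the same law.

As $\mathbb ES^2=1$, Markov's inequality gives $s_+$. For $0<v\le1/(2e)$, using $\Pr[\|Z\|^2\le2d]\ge1/2$,
$$\tfrac12\Pr[S^2\le v]\le\Pr[\|X\|^2\le2vd]\le\frac{(2vm)^m}{\Gamma(m+1)}\le(2ev)^m\le\sqrt{2ev}.$$
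This gives $s_-$.

By Jensen's inequality, it suffices to prove items 1–3 for a Gaussian of fixed scale $s\ge s_-$. Item 1 is standard, and item 2 is the Cauchy–Schwarz inequality. For item 3, let $U'$ be an independent copy of $U$. By (3), the $\chi^2$-divergence of the mixture from the Gaussian centered at $\delta$ satisfies
$$1+\chi^2=\mathbb Ee^{t^2\langle U,U'\rangle/s^2}\le e^{t^4/(2s^4(d-1))}.$$
Now use $2\,\mathrm{TV}^2\le\mathrm{KL}\le\log(1+\chi^2)$. ∎

Let $\kappa=1$ if $k=0$, and $\kappa=9s_+^2$ otherwise. The next lemma quantifies the factor gained by a step of length $t$.

**Lemma B.2.**

*(i) Let $zs_+\le t\le\|\delta'-\delta\|\le\sqrt d$ and $A_t=\eta\exp\big((t-zs_+)^2/2\kappa\big)$. Then $\int\min(A_tp_\delta,p_{\delta'})\le4\eta$.*

*(ii) Let $\rho\ge0$ and $t=\rho+4zs_+\le d^{1/8}$. There is a function $A:\mathbb R^d\to(0,\infty)$ such that, whenever $\|\delta\|\le\rho$ and $\|\delta'-\delta\|=t$,*
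$$\int\min(Ap_\delta,p_{\delta'})\le5\eta,\qquad\int(p_\delta-\eta^2Ap)_+\le3\eta .$$

*Proof.* Let $\tau=t-zs_+$, let $u$ be the unit vector along $\delta'-\delta$, and put
$$E=\{x:\ \langle x-\delta,u\rangle\ge\tau,\ \|x-\delta\|\le3s_+\sqrt d\}.$$
The point $\delta'+SZ$ lies in $E$ if $S\le s_+$, $\langle Z,u\rangle\ge-z$ and $\|Z\|\le2\sqrt d$. So $\mathcal P_{\delta'}(E^c)\le3\eta$, and every function $A\ge0$ satisfies
$$\int\min(Ap_\delta,p_{\delta'})\le3\eta+\int_EAp_\delta.\tag{4}$$
For $Y\sim\mathcal P$, (3) gives
$$\Pr\big[\langle Y,u\rangle\ge\tau\ \big|\ \|Y\|\big]\le\exp\big(-d\tau^2/2\|Y\|^2\big).\tag{5}$$

(i) We have $\mathcal P_\delta(E)\le e^{-\tau^2/2\kappa}$, by the Gaussian tail bound if $k=0$ and by (5) otherwise. Apply (4).

(ii) Let $s(x)$ be the point of $[s_-,3s_+]$ nearest to $\|x\|/\sqrt d$. Put $h(x)=\tau^2/(2s(x)^2)$ and $A=\eta e^h$. As a function of $\|x\|$, $h$ is Lipschitz with constant at most $d^{-1/4}/s_-^3$. For large $d$, changing $\|x\|$ by at most $(1+s_+)d^{1/8}$ therefore changes $h$ by at most $\log2$.

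In particular, $A(\delta+Y)\le2\eta e^{h(Y)}$. When $\|Y\|\le3s_+\sqrt d$, the right side of (5) is at most $e^{-h(Y)}$. Hence $\int_EAp_\delta\le2\eta$, and (4) gives the first inequality.

For the second, let $\varphi_s$ be the density of $\mathcal N(0,s^2I_d)$ and let $X=\delta+SZ$. By convexity of the positive part,
$$\int(p_\delta-\eta^2Ap)_+\le\Pr\Big[\frac{\varphi_S(X-\delta)}{\varphi_S(X)}>\eta^2A(X)\Big].$$
With probability at least $1-3\eta$, we have $S\in[s_-,s_+]$, $\langle\delta,Z\rangle\le z\|\delta\|$, and $|\|Z\|-\sqrt d|\le d^{1/8}$. On this event, since $\tau=\rho+3zs_+$,
$$\log\frac{\varphi_S(X-\delta)}{\varphi_S(X)}\le\frac{(\rho+zs_+)^2}{2S^2}\le\frac{\tau^2}{2S^2}-2z^2\le h(X)+\log(2\eta^4).$$
The ratio is then at most $2\eta^3A(X)\le\eta^2A(X)$. ∎

For a class of sets of low complexity, a single step can replace the random step.

**Lemma B.3.** *There is a constant $c'>0$ such that the following holds. Let $\mathcal H$ be a class of Borel sets of VC dimension at most $n$, where $n,t\ge1$ and $nt^4\le c'd$. For every $\delta$ there is a unit vector $u\perp\delta$ with $\mathcal P_{\delta+tu}(H)\le\mathcal P_\delta(H)+6\eta$ for all $H\in\mathcal H$.*

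*Proof.* Let $\beta=\eta^2e^{-t^2/s_-^2}$. By Haussler (1995), $\mathcal H$ has a subfamily of size at most $e(n+1)(2e/\beta)^n\le e^{Cnt^2}$ such that every $H\in\mathcal H$ has a member $H'$ of the subfamily with $\mathcal P^\circ_\delta(H\triangle H')\le\beta$. By Lemma B.1(2), $\mathcal P^\circ_{\delta+tu}(H\triangle H')\le\eta$ for every unit vector $u$.

Let $U$ be uniform on the unit sphere of a hyperplane orthogonal to $\delta$. By Lemma B.1(1) and (3), the function $U\mapsto\mathcal P^\circ_{\delta+tU}(H')$ is $(t/s_-)$-Lipschitz, and its mean is at most $\mathcal P^\circ_\delta(H')+\eta$ when $c'$ is small. By concentration on the sphere (Vershynin, 2018, Theorem 5.1.4), it exceeds its mean by $\eta$ with probability at most $2\exp(-c_0d\eta^2s_-^2/t^2)$, where $c_0>0$ is absolute.

For small $c'$, a union bound gives one $u$ for which this happens for no $H'$. Then $\mathcal P^\circ_{\delta+tu}(H)\le\mathcal P^\circ_\delta(H)+4\eta$ for all $H\in\mathcal H$. Passing from $\mathcal P^\circ$ to $\mathcal P$ costs $2\eta$. ∎

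## C Proof of Theorem 1

**Part (a).** Let
$$t_0=zs_++\sqrt{2\kappa\log\big((M+1)/\eta^2\big)}.$$
Then $A_{t_0}=(M+1)/\eta$ and $t_0\le\sqrt{2\kappa\log M}+C$. For small $c$ we have $t_0\le\sqrt d$, and the bound in Lemma B.1(3) with $t=t_0$ is at most $\eta$. We prove
$$r_{\mathsf{MS}}^2\le r_{\mathsf{DS}}^2+t_0^2,\tag{6}$$
which implies (a) by the triangle inequality in $\mathbb R^2$.

Take any $r$ with $t_0<r<r_{\mathsf{MS}}$. If there is none, (6) is trivial. Let $\ell_j$ and $W$ be given by Lemma 3. Fix $\delta$ with $\|\delta\|^2\le r^2-t_0^2$, and let $G=\{W\ge A_{t_0}p_\delta\}$. For every unit vector $U\perp\delta$, the point $\delta'=\delta+t_0U$ has norm at most $r$. Lemma B.2(i) therefore gives
$$\theta<\int\min(W,p_{\delta'})\le\mathcal P_{\delta'}(G)+\int\min(A_{t_0}p_\delta,p_{\delta'})\le\mathcal P_{\delta'}(G)+4\eta.\tag{7}$$
By Lemma B.1, $\mathrm{TV}(\mathcal P_\delta,\mathbb E_U\mathcal P_{\delta'})\le3\eta$. Averaging (7) over $U$ yields $\mathcal P_\delta(G)>\theta-7\eta$.

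The functions $\ell_j/A_{t_0}$ do not depend on $\delta$, and by (2) their total loss is at most $\eta$. Apply Lemma 2 with $w=W/A_{t_0}$, which is at least $p_\delta$ on $G$. Both merged certificates at $\delta$ exceed $\theta-9\eta>\theta-\varepsilon$. Hence $r_{\mathsf{DS}}^2\ge r^2-t_0^2$, and letting $r\uparrow r_{\mathsf{MS}}$ proves (6).

**Part (b).** After decreasing $c$, the hypothesis of (b) implies the one used to prove (6). If $r_{\mathsf{DS}}\ge t_0$, then (6) gives $r_{\mathsf{MS}}\le\sqrt2\,r_{\mathsf{DS}}$. Otherwise it gives $r_{\mathsf{MS}}\le\sqrt2\,t_0$, which we now assume.

Take any $\rho\ge0$ such that $t=\rho+4zs_+$ satisfies $\sqrt2\,t<r_{\mathsf{MS}}$. It suffices to show $r_{\mathsf{DS}}\ge\rho$, since this gives
$$r_{\mathsf{MS}}\le\sqrt2\,(r_{\mathsf{DS}}+4zs_+).$$
We have $t^2\le t_0^2\le C\log M$. For small $c$, it follows that $t\le d^{1/8}$ and $(M+2)t^4\le c'd$. Let $A$ be the function from Lemma B.2(ii). Choose a finite subset $\Delta$ of the closed ball of radius $\rho$ such that every $\mathcal P_\delta$ with $\|\delta\|\le\rho$ is within total variation $\eta$ of one indexed by $\Delta$.

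*Step 1: a strong witness for each $\delta\in\Delta$.* The sets $\{\ell>Ap_\delta\}$, $\ell\in V$, are positivity sets of a vector space of dimension at most $M+2$. Their VC dimension is thus at most $M+2$ (Dudley, 1978). Let $u$ be given by Lemma B.3 for this class, and put $\delta'=\delta+tu$.

Since $\|\delta'\|\le\sqrt2\,t<r_{\mathsf{MS}}$, there is a witness $\ell_\delta$ at $\delta'$. Put $H_\delta=\{\ell_\delta>Ap_\delta\}$. By Lemmas B.2(ii) and B.3,
$$\theta<\int\min\big((\ell_\delta)_+,p_{\delta'}\big)\le\mathcal P_{\delta'}(H_\delta)+5\eta\le\mathcal P_\delta(H_\delta)+11\eta .$$

*Step 2: weighting.* Apply Lemma 4 to $\mu_\delta=p_\delta\mathbf 1_{H_\delta}$, $\delta\in\Delta$, obtaining weights $\pi_\delta$ and their mixture $\bar\mu$. Define
$$w=\eta\sum_{\delta\in\Delta}\pi_\delta(\ell_\delta)_+\ \ge\ \eta A\bar\mu .$$
The set $H_\delta\cap\{\bar\mu\ge\eta p\}$ has $\mathcal P_\delta$-mass above $\theta-13\eta$, and $w\ge\eta^2Ap$ on it. By the second inequality of Lemma B.2(ii),
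$$\int\min(w,p_\delta)>\theta-16\eta\qquad\text{for all }\delta\in\Delta .$$

*Step 3: merging.* The functions $\eta\pi_\delta\ell_\delta$ have total loss at most $\eta$. By Lemma 2, both merged certificates exceed $\theta-18\eta$ on $\Delta$. A certified probability changes by at most $\mathrm{TV}(\mathcal P_\delta,\mathcal P_{\tilde\delta})$ between $\delta$ and $\tilde\delta$. Both certificates therefore exceed $\theta-19\eta>\theta-\varepsilon$ on the whole ball of radius $\rho$. ∎

## D Proofs of Theorems 2 and 3

In this appendix $\mathcal P=\mathcal N(0,I_d)$, and
$$\eta=(1-\theta)/10\le1/20,\qquad z=\sqrt{2\log(1/\eta)},\qquad\lambda=\sqrt{2\log M}.$$
Both theorems come from one construction. Choose:

- numbers $b\ge1$ and $\rho\ge a+z+1$, where $a=\lambda+z+b$;
- unit vectors $u_1,\dots,u_M$ with $|\langle u_i,u_j\rangle|\le\gamma\le b^2/(8\rho^2)$ for $i\ne j$;
- a set $\Omega$ with $\mathcal P_\delta(\Omega^c)\le\eta$ for all $\|\delta\|\le\rho+z$.

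Define disjoint cells
$$K_j=\{x\in\Omega:\ \langle u_j,x\rangle>a,\ \ \langle u_j,x\rangle>\langle u_i,x\rangle\text{ for all }i\ne j\},$$
and let $K_0$ be the complement of their union. The $j$th additional distribution is $\mathcal P$ conditioned on $K_j$. Thus $V=\operatorname{span}(p\mathbf 1_{K_0},\dots,p\mathbf 1_{K_M})$, which is closed under taking positive parts. Put $\beta=2\Phi(-\rho)$.

**Lemma D.1.** *Every $K_j$ with $j\ge1$ has $\mathcal P(K_j)\ge\beta$. Suppose $\mathcal P(K_0\setminus D)=0$ and $\mathcal P(K_j\setminus D)=\beta/M$ for $j\ge1$. Then $r_{\mathsf{DS}}\le\rho+z$. Moreover, $\mathsf C_\delta(V)>\theta$ whenever $\|\delta\|\le R-z$, where $R=\sqrt{(\rho-2)^2+\lambda^2}$.*

*Proof.* For every $\delta$, a union bound gives
$$\mathcal P_\delta\big[\langle u_i,x\rangle>a\text{ for some }i\text{ with }\langle u_i,\delta\rangle\le b\big]\le Me^{-(\lambda+z)^2/2}\le\eta.\tag{8}$$

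*Mass of the cells.* Let $a\le y\le\rho$ and $\delta=(y+z)u_j$. For $i\ne j$ we have $\langle u_i,\delta\rangle\le2\rho\gamma\le b$. By (8), the choice of $\Omega$, and $\Phi(-z)\le\eta$,
$$\mathcal P_\delta\big(K_j\cap\{\langle u_j,x\rangle>y\}\big)\ge1-3\eta>1/2.\tag{9}$$
With $y=a$, (1) gives $\mathcal P(K_j)\ge\Phi(-a-z)\ge\Phi(1-\rho)\ge\beta$.

*One measurement.* Let $\ell=p\sum_{j\ge0}\alpha_j\mathbf 1_{K_j}$. The average of $\alpha_1,\dots,\alpha_M$ is a convex combination of the smallest and the largest of them. We can therefore move the total error mass $\beta$ into at most two cells without changing $\int_Dp$ or $\int_D\ell$. There is room, because every cell has mass at least $\beta$.

One cell $K_j$ receives mass at least $\beta/2=\Phi(-\rho)$. Its error set can be chosen to contain $K_j\cap\{\langle u_j,x\rangle>\rho\}$. By (9), at $\delta=(\rho+z)u_j$ we have $\mathsf C_\delta(p,\ell)\le3\eta<\theta-\varepsilon$. Hence $r_{\mathsf{DS}}\le\rho+z$.

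*All measurements.* Let $\|\delta\|\le R-z$, and note that $R\le\sqrt2\rho$. Put $J=\{j:\langle u_j,\delta\rangle>b\}$. Then
$$|J|^2b^2\le\Big\langle\sum_{j\in J}u_j,\delta\Big\rangle^2\le4\rho^2\big(|J|+\gamma|J|^2\big)\le4\rho^2|J|+\tfrac12|J|^2b^2,$$
so $|J|\le8\rho^2$.

Let $g$ be feasible. It equals $1$ almost everywhere on $K_0$. By (8), the cells $K_j$ with $j\ge1$ and $j\notin J$ have total $\mathcal P_\delta$-mass at most $\eta$. On the cells indexed by $J$, the $\mathcal P$-integral of $1-g$ is at most
$$\frac{8\rho^2\beta}{M}\le8\rho^2e^{2-2\rho}e^{-R^2/2}\le\frac{e^{-R^2/2}}{\sqrt{2\pi}\,(R+1)}\le\Phi(-R).$$
Here we used $\beta\le e^{-\rho^2/2}$, then $\rho\ge6$, and then the standard lower bound on Mills' ratio. By (1), the corresponding $\mathcal P_\delta$-integral is at most $\Phi(-z)\le\eta$. Thus $\int gp_\delta\ge1-2\eta>\theta$. ∎

*Proof of Theorem 2.* First let $r\ge\lambda$. Take the first $M$ coordinate vectors as $u_j$, with $\Omega=\mathbb R^d$, $b=1$ and $\rho=r+2z+2$. Consider the linear classifier with scores $T,x_1,\dots,x_M$, where $y_0$ has the constant score $T$. Up to ties, $D=\{\max_{j\le M}x_j\le T\}$.

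Choose $T$ so that $\mathcal P(D^c)=\beta$. Since $\beta\le\mathcal P(K_1)$, we have $T\ge a$. So $K_0$ has no error mass, and by symmetry every other cell has error mass $\beta/M$. Lemma D.1 gives
$$r_{\mathsf{DS}}\le r+3z+2,\qquad r_{\mathsf{MS}}\ge\sqrt{r^2+2\log M}-z .$$

If $r<\lambda$, let $M'=\max\{2,\lceil e^{r^2/2}\rceil\}\le M$ and $r'=\sqrt{2\log M'}\in[r,r+2]$. Apply the first case to $(M',r')$, and repeat distributions until there are $M$. ∎

*Proof of Theorem 3.* Let $M=\lceil e^{C_0\sqrt d}\rceil$ for a large constant $C_0$, so $\lambda^2=(2+o(1))C_0\sqrt d$. By (3) and a union bound, independent uniform unit vectors have all pairwise inner products at most $\gamma=2\lambda/\sqrt d$ in absolute value with positive probability. Fix such vectors, and take
$$b=\lambda/20,\qquad\rho=a+z+1,\qquad\Omega=\{\|x\|^2\le d+1.5\lambda^2\}.$$
For large $d$, we have $\gamma\le b^2/(8\rho^2)$, $\rho+z\le1.1\lambda$, and $R-z\ge1.4\lambda$.

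Under $\mathcal P_\delta$, the variable $\|x\|^2$ has mean $d+\|\delta\|^2$ and variance $2d+4\|\delta\|^2$. For $C_0$ large in terms of $\eta$, Chebyshev's inequality gives
$$\mathcal P_\delta(\Omega^c)\le\eta\ \text{ if }\|\delta\|\le1.1\lambda,\qquad\mathcal P_\delta(\Omega)\le\eta\ \text{ if }\|\delta\|\ge1.4\lambda .$$

Let $D^c$ consist of a subset of mass $\beta/M$ of each $K_j$, $j\ge1$. Lemma D.1 gives $r_{\mathsf{DS}}\le1.1\lambda=O(d^{1/4})$, and $\mathsf C_\delta(V)>\theta$ for $\|\delta\|\le1.4\lambda$. Every feasible $g$ equals $1$ almost everywhere on $\Omega^c\subseteq K_0$. Hence $\mathsf C_\delta(V)\ge1-\eta>\theta$ for all larger $\delta$ as well. ∎

## E Proof of Theorem 4

*A longer random step.* Here $m=d/2-k$ lies in the finite set $\{1/2,1,\dots,15\}$. As $d\to\infty$, the density of $S^2=\frac d{2m}B$ converges pointwise to that of $\Gamma(m,1)/m$. By Scheffé's lemma it also converges in $L^1$. Since translation is continuous in $L^1$, there is a constant $v_0>0$ such that the laws of $S^2$ and $S^2+v$ are within total variation $\eta$ for all $0\le v\le v_0$ and all large $d$.

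Let $\xi\sim\mathcal N(0,vI_d)$ with $v=r^2/(16d)$, which is at most $v_0$ for small $c$. The vector $SZ+\xi$ has the law of $\sqrt{S^2+v}\,Z$. Therefore, for every $\delta$,
$$\mathrm{TV}(\mathcal P_\delta,\mathbb E_\xi\mathcal P_{\delta+\xi})\le\eta,\qquad\Pr\big[r/8\le\|\xi\|\le r/2\big]\ge1-\eta .$$

Take $\ell_j$ and $W$ from Lemma 3, and let $A=A_{r/8}$. For large $C$ we have $r/8\ge2zs_+$, so $A\ge\eta e^{r^2/512\kappa}$. Let $\|\delta\|\le r/2$. Whenever $r/8\le\|\xi\|\le r/2$, the argument for (7) gives
$$\mathcal P_{\delta+\xi}(W\ge Ap_\delta)>\theta-4\eta .$$
Averaging over $\xi$ gives $\mathcal P_\delta(W\ge Ap_\delta)>\theta-6\eta$. Since $\mathcal P_\delta(p_\delta<\eta p)\le\eta$, we obtain
$$\mathcal P_\delta(W\ge\eta Ap)>\theta-7\eta.\tag{10}$$

*The threshold set.* Let $\ell=\sum_j\ell_j$ and $e=\sum_je_{\ell_j}$, so $\int e\le M+1$. Define
$$H=\{\ell-\tfrac12\eta Ap>0\},\qquad N=\{e\ge\tfrac14\eta Ap\}.$$
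The set $H$ is a threshold set, because $A$ is a constant and $p\in V$. Put $c_1=1/(1024\kappa)$. By Markov's inequality and $r\ge C\sqrt{\log M}$,
$$\mathcal P(N)\le\frac{4(M+1)}{\eta A}\le\exp(-c_1r^2).$$
On $D^c$ we have $\ell\le e$, so $H\setminus D\subseteq N$. This proves the error bound. On $D$ we have $\ell=W-2e$, and $W$ vanishes off $D$. Hence $\{W\ge\eta Ap\}\subseteq H\cup N$.

*The certified radius.* Let $\|\delta\|\le s_-\sqrt{c_1/2}\,r$, which is at most $r/2$. By Lemma B.1(2), every function $0\le f\le1$ with $\int fp\le\exp(-c_1r^2)$ satisfies
$$\int fp_\delta\le\eta+\sqrt2\exp(-c_1r^2/4)\le2\eta.\tag{11}$$
Applying (11) to $\mathbf 1_N$ and using (10) gives $\mathcal P_\delta(H)>\theta-9\eta$. The case $\delta=0$ is the claimed bound on $\mathcal P(H)$.

Finally, let $g$ be feasible for $\operatorname{span}(p,p\mathbf 1_H)$. Then $f=(1-g)\mathbf 1_H$ has $\int fp=\mathcal P(H\setminus D)$, so (11) applies to it. Therefore
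$$\mathsf C_\delta(p,p\mathbf 1_H)\ge\mathcal P_\delta(H)-2\eta>\theta-11\eta>\theta-\varepsilon .\qquad∎$$

## F Limitations and Future Directions

(1) The results compare the strength of certificates. The merged distribution is chosen after the $M$ values are known, and we give no efficient procedure for finding it. Many measurements may still be useful in the search for a good $\mathcal Q$.

(2) The additive constants are not optimized, so the bounds are informative only when the radius is a large multiple of $\sigma$. Our proofs also need the slack $\varepsilon$.

(3) Theorem 1 holds for every $k$, but we prove its sharpness only for $k=0$.

(4) We do not know whether the factor $\sqrt2$ persists for all $M$ polynomial in $d$. By Theorem 1(a), it can fail there only at radii $O(\sigma\sqrt{\log d})$.
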